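# GROWTH CONDITIONS AND ERROR BOUNDS IN HYPERBOLIC PROGRAMMING BASED ON WEIGHTED TANGENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization problems constrained by the cone $K$ of a hyperbolic polynomial of degree $d$. For affine data with a nonconstant objective, a Slater point, and a nonempty compact solution set, we determine all possible orders of growth at the solution set. They form an explicit finite set, the same as for semidefinite programs with $d\times d$ matrices. We deduce that every nonempty intersection of $K$ with an affine subspace satisfies, on bounded sets, a Hölder error bound with exponent $2^{1-d}$. This exponent is sharp, does not depend on the dimension, and requires no constraint qualification. For convex quadratic data with a Slater point and a nonempty compact solution set, we also show that second order growth is equivalent to the parabolic second order condition at a single relative interior solution.

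**Key words.** hyperbolic programming, semidefinite programming, tangent sets, growth conditions, error bounds, nonisolated minima

**AMS subject classifications.** 90C25, 90C31, 90C46, 90C22

## 1. Introduction

We consider the problem

$$\text{(P)}\qquad \operatorname*{Min}_{x\in X} f(x)\ \text{ subject to }\ G(x)\in K, \tag{1.1}$$

where $X$ and $Y$ are Euclidean spaces and $K\subset Y$ is a hyperbolicity cone. This means that we are given a homogeneous polynomial $p$ of degree $d\ge1$ and a vector $e$ with $p(e)>0$ such that, for each $y\in Y$, the roots $\lambda_1(y)\ge\dots\ge\lambda_d(y)$ of $\lambda\mapsto p(\lambda e-y)$ are real, and that $K=\{y:\lambda_d(y)\ge0\}$. These roots are the *eigenvalues* of $y$. The number of zero eigenvalues is the *multiplicity* of $y$. We write $\Phi$ for the feasible set, $S$ for the solution set, and $f^*$ for the optimal value.

Linear programming corresponds to the product of the coordinates, and semidefinite programming to the determinant, with $K=\mathcal S^d_+$. The general class was brought into optimization by Güler [7]; see also Renegar [19]. According to the recent preprints [16, 17], some hyperbolicity cones are neither sections of a semidefinite cone nor projections of such sections. Results on semidefinite programs therefore cannot in general be transferred to (P) by a reformulation.

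We say that *growth of order* $\varrho$ holds if, for some $\kappa>0$,

$$f(x)\ge f^*+\kappa\operatorname{dist}(x,S)^{\varrho}\quad\text{for all }x\in\Phi\text{ near }S. \tag{1.2}$$

Bonnans, Cominetti, and Shapiro [3] showed that, at an isolated solution of a smooth problem satisfying Robinson's constraint qualification, the case $\varrho=2$ is decided by parabolic curves whenever $K$ is second order regular. They proved that $\mathcal S^d_+$ has this property. For nonisolated solutions their result needs uniformity hypotheses. One of these had been verified for finitely many convex constraints by Bonnans and Ioffe [4], and its validity in other settings was left open. Two questions arise. What happens when the parabolic test fails? Does the test remain exact for nonisolated solutions without the uniformity hypotheses?

For linear semidefinite programs the basic answer to the first question is the error bound of Sturm [24], which gives growth of order $2^{d-1}$, with a refinement in terms of the singularity degree. Related rates are studied in [1, 14, 18, 23]. Lourenço [11] extended Sturm's bound to symmetric cones. These proofs use facial reduction and lose one square root at each step. For a hyperbolicity cone the estimate behind such a step is false: a linear functional exposing a face may itself grow with order $2^{d-1}$, as one sees by homogenizing the examples of section 4. Hyperbolicity cones are amenable [12], but this does not provide an exponent. General semialgebraic bounds such as those of [10] deteriorate exponentially with the number of variables. We know of no earlier exponent for hyperbolicity cones that depends on the degree alone.

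Our main result is that hyperbolic programs have exactly the orders of growth of semidefinite programs. Following Reznick [20], call a finite set $A$ with $\{0,1\}\subset A\subset[0,1]$ *mediated* if each point of $A\cap(0,1)$ is the midpoint of two distinct points of $A$. Put

$$\mathcal R_d:=\{1\}\cup\{2/a:\ A\text{ mediated},\ |A|\le d,\ a\in A,\ 0<a\le2\min(A\setminus\{0\})\}. \tag{1.3}$$

For instance, $\mathcal R_3=\{1,2,4\}$ and $\mathcal R_4=\{1,2,\frac83,3,4,6,8\}$. Suppose that $f$ and $G$ are affine, $f$ is nonconstant, the Slater condition holds, and $S$ is nonempty and compact. We prove that the least order in (1.2) exists and belongs to $\mathcal R_d$, and that every element of $\mathcal R_d$ occurs with $K=\mathcal S^d_+$ (Theorem 4.2). This yields an error bound on bounded sets, with Sturm's worst-case exponent, for every hyperbolicity cone (Theorem 5.1). We also answer the second question affirmatively for convex quadratic data, under the Slater condition and with $S$ nonempty and compact (Theorem 6.2). Nonconvex problems are not treated, and the constants in the bounds are not estimated.

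The method replaces parabolic curves by curves $\bar x+\sum t^cx_c$ whose exponents are dictated by the problem. Weighted linear coordinates of this kind are familiar for smooth convex hypersurfaces of finite type [22]. The central step is to show that each exponent $c$ is the average of two exponents of eigenvalues. This is what one expects of the entries of a positive definite matrix, but here there are no entries. We obtain it from superpositions of reparametrized copies of the curve, together with a two-variable form of the restriction on supports of stable polynomials found by Brändén [5].

Section 2 constructs the weighted tangent sets, and section 3 proves the rule on exponents. The orders of growth are classified in section 4. Error bounds and convex quadratic data are the subject of section 5. Second order conditions for nonisolated minima are given in section 6.

We write $u\preceq v$ if $v-u\in K$, and use the following facts [6, 8, 19].

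- **(H1)** $K$ is a closed convex cone with interior $\{\lambda_d>0\}$. Any $v\in\operatorname{int}K$ can replace $e$ and gives the same cone. We denote the corresponding eigenvalues by $\lambda^v_i$. In particular, $p(u)=p(v)\prod_i\lambda_i^v(u)$ and $p(u+\mathrm iv)\neq0$ for $u\in Y$.
- **(H2)** If $u\preceq u'$, then $\lambda_i(u)\le\lambda_i(u')$ for all $i$.
- **(H3)** The symmetric multilinear form $M$ with $M(y,\dots,y)=p(y)$ is nonnegative on $K^d$.

Writing $u_i=\frac12(v_i+u_i)-\frac12(v_i-u_i)$, we get from (H3)

$$|M(u_1,\dots,u_d)|\le M(v_1,\dots,v_d)\quad\text{if }v_i\pm u_i\in K\text{ for all }i. \tag{1.4}$$

For $v,v'\in\operatorname{int}K$ we have

$$v\preceq v'\ \text{ and }\ p(v')\le\kappa p(v)\quad\Longrightarrow\quad v'\preceq\kappa v, \tag{1.5}$$

because the numbers $\lambda_i^{v'}(v)$ lie in $(0,1]$ and their product is at least $1/\kappa$. For $v\in\operatorname{int}K$ set

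$$\nu_v(u):=\min\{s\ge0:u+sv\in K\},\qquad |u|_v:=\max\{\nu_v(u),\nu_v(-u)\}=\max_i|\lambda^v_i(u)|.$$

Both quantities are nonincreasing in $v$, and $|\cdot|_v$ is a seminorm.

The symbol $\asymp$ means that the ratio of two quantities stays between positive constants as $t\downarrow0$. The letter $\kappa$ denotes positive constants that may change from line to line. We use semialgebraic choice and Puiseux expansions freely [2]. A function is of *power type* if it is obtained by substituting finitely many real powers of $t$ into a semialgebraic function. Such a function either vanishes for small $t>0$ or is asymptotic to $\pi t^g$ for some real numbers $\pi\ne0$ and $g$ [13].

## 2. Weighted tangent sets

In this section and in section 4 we make the following assumption.

**(A)** *The maps $f$ and $G$ are affine, $f$ is not constant, $G(x)\in\operatorname{int}K$ for some $x$, and $S$ is nonempty and compact.*

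We normalize $f^*=0$ and fix a point $\bar x$ in the relative interior of $S$. For $t>0$ the level set $\Phi_t:=\{x\in\Phi:f(x)\le t\}$ is compact and convex, with nonempty interior. Let $|\cdot|_t$ be the norm on $X$ with unit ball $\Phi_t-\Phi_t$. For $0<\theta\le1$ we have $\bar x+\theta(\Phi_t-\bar x)\subset\Phi_{\theta t}\subset\Phi_t$, and hence

$$|h|_t\le|h|_{\theta t}\le\theta^{-1}|h|_t. \tag{2.1}$$

For $h\neq0$ the function $t\mapsto|h|_t$ is semialgebraic. Thus $|h|_t\asymp t^{-w(h)}$ for a rational number $w(h)\in[0,1]$, the *weight* of $h$. The subspaces $X_c:=\{h:|h|_t=O(t^{-c})\}$ increase with $c$. Choose a basis $h_1,\dots,h_m$ of $X$, with weights $w_l$, such that every $X_c$ is spanned by the $h_l$ with $w_l\le c$. Let $W$ be the set of positive weights, and define a linear map $\Delta_t$ by $\Delta_th_l:=t^{w_l}h_l$.

By compactness, $\bigcap_{t>0}(\Phi_t-\Phi_t)=S-S$, so $\bar x+X_0$ is the affine hull of $S$. Moreover $|Df\,h|\le t|h|_t$. Consequently

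$$Df\,h=0\ \text{ if }w(h)<1,\qquad\text{and}\qquad 1\in W. \tag{2.2}$$

**PROPOSITION 2.1.** *We have $|\Delta_tz|_t\asymp\|z\|$, uniformly in $z\ne0$.*

*Proof.* The upper bound follows from the triangle inequality. If the lower bound fails, there is a semialgebraic curve $z(t)$ of unit vectors such that $v(t):=\Delta_tz(t)$ satisfies $|v(t)|_t\to0$. Expand
$$v(t)=\sum_{0\le c\le1}t^cv_c+o(t),$$
where the sum is finite. By (2.1) the remainder tends to zero in the norm $|\cdot|_t$, and $|v(\theta t)|_t\to0$ for each fixed $\theta\in(0,1]$. Thus $|\sum_c\theta^ct^cv_c|_t\to0$. Taking $\theta=1,\frac12,\frac14,\dots$ and inverting a Vandermonde matrix, we obtain $t^c|v_c|_t\to0$ for every $c$.

Choose $l$ such that the $l$th coordinate of $z(0^+)$ is nonzero, and let $c=w_l$. This number is also the $l$th coordinate of $v_c$. Hence $w(v_c)\ge c$, which is a contradiction. □

**DEFINITION 1.** *The weighted tangent set of* (P) *at $\bar x$, in the chosen basis, is*
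$$T^w:=\lim_{t\downarrow0}\Delta_t^{-1}(\Phi_t-\bar x).$$

The sets $Q_t:=\Delta_t^{-1}(\Phi_t-\bar x)$ are uniformly bounded by Proposition 2.1. Their Painlevé–Kuratowski limit exists, since each function $t\mapsto\operatorname{dist}(z,Q_t)$ is bounded and semialgebraic. The sets $Q_t-Q_t$ contain a fixed ball, so the convex set $T^w$ has interior points. Every compact subset of its interior lies in $Q_t$ for small $t$ [21, Proposition 4.15].

**PROPOSITION 2.2.** *There is a curve*

$$x(t)=\bar x+\sum_{c\in W}t^cx_c,\qquad x_c\ne0,\quad w(x_c)=c, \tag{2.3}$$

*such that $x(t)\in\Phi_t$ and $y(t):=G(x(t))\in\operatorname{int}K$ for small $t>0$, and*

$$|DG\,h|_{y(t)}\asymp|h|_t\quad\text{uniformly in }h\ne0. \tag{2.4}$$

*Proof.* Take $z\in\operatorname{int}T^w$ with no zero coordinate, and let $z_0$ be its component in $X_0$. For small $\varepsilon>0$ we have $-\varepsilon z_0\in S-\bar x\subset T^w$. Hence $z':=\varepsilon(z-z_0)/(1+\varepsilon)$ is interior to $T^w$. The curve $x(t):=\bar x+\Delta_tz'$ has the form (2.3).

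There is $\delta>0$ such that $x(t)+\Delta_tz''\in\Phi_t$ for $\|z''\|\le\delta$ and small $t$. Thus $x(t)\in\operatorname{int}\Phi$, and the Slater condition gives $y(t)\in\operatorname{int}K$. With Proposition 2.1, the same inclusion gives $|DG\,h|_{y(t)}\le\kappa|h|_t$.

Conversely, if $|DG\,h|_{y(t)}\le1$, both points $x(t)\pm h$ are feasible. Their objective values are nonnegative and have sum at most $2t$, so both points lie in $\Phi_{2t}$. Hence $|h|_t\le|2h|_{2t}\le1$. □

When $W=\{\frac12,1\}$, the curve (2.3) is a parabola in the parameter $\sqrt t$. In every case this one curve decides all growth conditions. The last step of the next proof is a form of the amenability established in [12].

**PROPOSITION 2.3.** *Let $\gamma:=\min W$. Then $\max_{x\in\Phi_t}\operatorname{dist}(x,S)\asymp t^\gamma$. Consequently, growth of order $\varrho$ holds if and only if $\varrho\ge1/\gamma$.*

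*Proof.* The lower bound holds because $\operatorname{dist}(x(t),\bar x+X_0)\asymp t^\gamma$.

Let $r$ be the number of nonzero eigenvalues of $G(\bar x)$. As $\bar x$ is a relative interior point, each $G(x)$ with $x\in S$ is dominated by a multiple of $G(\bar x)$. By (H2) it has at most $r$ nonzero eigenvalues. The elementary symmetric functions of order greater than $r$ in the eigenvalues of $G(x)$ are polynomials in $x$. They vanish on $S$, hence on $\bar x+X_0$. So $G(x)$ has at most $r$ nonzero eigenvalues throughout $\bar x+X_0$.

Let $x\in\Phi_t$. By Proposition 2.1 there is $x'\in\bar x+X_0$ with $\|x-x'\|=O(t^\gamma)$, uniformly in $x$. For $\theta\in[0,1]$,
$$G((1-\theta)x'+\theta\bar x)\succeq\theta G(\bar x)-\kappa t^\gamma e.$$
If $\theta$ is a sufficiently large constant multiple of $t^\gamma$, the left-hand side has $r$ positive eigenvalues by (H2). Its other eigenvalues are then zero. Thus $(1-\theta)x'+\theta\bar x\in S$, and this point is within $O(t^\gamma)$ of $x$. □

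## 3. Curves in a hyperbolicity cone

The results of this section concern the cone $K$ alone.

**DEFINITION 2.** *A curve $y(t)=\sum_{c\in E}t^cy_c$, where $E\subset[0,\infty)$ is finite, is admissible if $y(t)\in\operatorname{int}K$ for small $t>0$ and $t^c|y_c|_{y(t)}=O(1)$ for every $c\in E$.*

Fix an admissible curve. Its *eigenvalue exponents* $0\le a_1\le\dots\le a_d$ are defined by $\lambda_i(y(t))\asymp t^{a_i}$. Let $A$ be the set of their values.

By a *family* we mean a nonempty finite list $\mathcal F$ of affine functions $\ell(c)=b_\ell+\tau_\ell c$ with $\tau_\ell>0$. Its *profile* is the increasing concave function $\varphi:=\min_{\ell\in\mathcal F}\ell$. We associate with $\mathcal F$ the curve

$$Z(t):=\sum_{\ell\in\mathcal F}t^{b_\ell}y(t^{\tau_\ell})=\sum_{c\in E}\zeta_c(t)y_c,\qquad\zeta_c(t):=\sum_{\ell\in\mathcal F}t^{\ell(c)}\asymp t^{\varphi(c)}. \tag{3.1}$$

It lies in $\operatorname{int}K$ for small $t$. These curves will allow us to vary the elements of $A$ independently of one another.

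**LEMMA 3.1.**

(i) *If $c_1\le\dots\le c_d$ and $M(y_{c_1},\dots,y_{c_d})\ne0$, then $\sum_i\chi(c_i)\ge\sum_i\chi(a_i)$ for every function $\chi$ that is increasing and concave on an open interval containing $A\cup E$. If $\chi$ is strictly concave, equality requires $c_i=a_i$ for all $i$.*

(ii) *For every family, $p(Z(t))\asymp t^{\sum_i\varphi(a_i)}$.*

(iii) *If two families have profiles with $\varphi\le\varphi'$ on $A$, their curves satisfy $Z'(t)\preceq\kappa Z(t)$ for small $t$.*

*Proof.* (i) Fix $j$. We dominate $\pm t^{c_i}y_{c_i}$ by $\kappa y(t)$ for $i\le j$, and $\pm y_{c_i}$ by $\kappa e$ for $i>j$. By (1.4),
$$t^{c_1+\dots+c_j}\,|M(y_{c_1},\dots,y_{c_d})|\le\kappa M(y(t),\dots,y(t),e,\dots,e),$$
with $j$ copies of $y(t)$. The right-hand side is a constant multiple of the $j$th elementary symmetric function of the eigenvalues of $y(t)$. Therefore $c_1+\dots+c_j\ge a_1+\dots+a_j$.

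Let $g_i$ be the right derivative of $\chi$ at $c_i$, and put $g_{d+1}=0$. The $g_i$ are nonincreasing, so concavity and summation by parts give
$$\sum_i[\chi(a_i)-\chi(c_i)]\le\sum_ig_i(a_i-c_i)=\sum_j(g_j-g_{j+1})\sum_{i\le j}(a_i-c_i)\le0.$$
For strictly concave $\chi$, the first inequality is strict unless $a_i=c_i$ for all $i$.

(ii) The upper bound follows by expanding $p(\sum_c\zeta_cy_c)$ and applying (i). For the lower bound, (H2) gives $\lambda_i(Z(t))\ge t^{b_\ell}\lambda_i(y(t^{\tau_\ell}))\asymp t^{\ell(a_i)}$ for every $\ell\in\mathcal F$.

(iii) The curve $Z+Z'$ is associated with the concatenation of the two families, whose profile equals $\varphi$ on $A$. Hence $p(Z+Z')\asymp p(Z)$ by (ii), and (1.5) applies. □

**LEMMA 3.2.** *Let $u\notin K$, and let $v(t),v'(t)\in\operatorname{int}K$ have coordinates of power type. For $b\in\mathbb R$ define $\psi(b)$ by*
$$\nu_{v(t)+t^bv'(t)}(u)\asymp t^{-\psi(b)}.$$
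*Then $\psi$ is continuous and piecewise affine, with slopes in $\{0,\frac12,1\}$.*

*Proof.* For $b<b'$ and $t<1$ we have $v+t^{b'}v'\preceq v+t^bv'\preceq t^{b-b'}(v+t^{b'}v')$. Hence $\psi$ is Lipschitz continuous. Write
$$P_t(\xi,\eta):=p(u+\xi v(t)+\eta v'(t))=\sum_{(i,j)\in J}P_{ij}(t)\xi^i\eta^j,\qquad P_{ij}(t)\sim\pi_{ij}t^{g_{ij}},\quad\pi_{ij}\ne0,$$
omitting the coefficients that vanish for small $t$. By (H1), $P_t$ has no zero in $\mathbb H^2$, where $\mathbb H$ is the open upper half-plane.

Fix $b$, and put $\xi_0:=-\psi(b)$ and $\eta_0:=b-\psi(b)$. The number $\nu=\nu_{v+t^bv'}(u)$ is positive and satisfies $P_t(\nu,t^b\nu)=0$. So the minimum $g$ of $g_{ij}+i\xi_0+j\eta_0$ over $J$ is attained on a set $J_b$ with at least two elements. Three noncollinear elements of $J_b$ determine $(\xi_0,\eta_0)$, and hence $b$. Apart from finitely many values of $b$, the set $J_b$ therefore lies on a line, with a primitive integer direction $(n_1,n_2)$.

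For such $b$, consider
$$Q(\xi,\eta):=\lim_{t\downarrow0}t^{-g}P_t(t^{\xi_0}\xi,t^{\eta_0}\eta)=\sum_{(i,j)\in J_b}\pi_{ij}\xi^i\eta^j.$$
By Hurwitz's theorem, $Q$ has no zero in $\mathbb H^2$. On the other hand, $Q$ is a monomial times $R(\xi^{n_1}\eta^{n_2})$, where the polynomial $R$ has a nonzero complex root. On $\mathbb H^2$ the modulus of $\xi^{n_1}\eta^{n_2}$ is arbitrary, and its argument ranges independently over an open interval of $|n_1|+|n_2|$ half-turns. If $|n_1|+|n_2|\ge3$, every nonzero value is attained, which is impossible.

Thus $\pm(n_1,n_2)$ is one of $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$. Equating two minimal exponents shows that, respectively, $\psi(b)$, $\psi(b)-b$, $2\psi(b)-b$, or $b$ belongs to a finite set independent of $b$. The conclusion follows from the continuity of $\psi$. □

**THEOREM 3.3** (midpoint rule). *Let $u\notin K$. For every family, with profile $\varphi$ and curve $Z$, there are $\alpha,\alpha'\in A$, possibly equal, such that*
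$$\nu_{Z(t)}(u)\asymp t^{-(\varphi(\alpha)+\varphi(\alpha'))/2}.$$
*In particular, $\nu_{y(t)}(u)\asymp t^{-c}$ for some $c\in\frac12(A+A)$.*

*Proof.* Define $\Psi$ by $\nu_{Z(t)}(u)\asymp t^{-\Psi}$. By Lemma 3.1(iii), $\Psi$ depends only on the vector $\beta:=\varphi|_A\in\mathbb R^A$, and is nondecreasing in $\beta$. Multiplying $Z$ by $t^b$, and replacing $t$ by $t^s$, we obtain

$$\Psi(\beta+b\mathbf 1)=\Psi(\beta)+b,\qquad\Psi(s\beta)=s\Psi(\beta)\qquad(b\in\mathbb R,\ s>0). \tag{3.2}$$

Monotonicity and the first identity show that $\Psi$ is 1-Lipschitz for the maximum norm.

Let $\Omega\subset\mathbb R^A$ be the open cone of functions whose slopes between consecutive points of $A$ are positive and strictly decreasing. Let $\beta\in\Omega$. For each $\alpha\in A$ there is an affine function $\ell_\alpha(c)=b_\alpha+\tau_\alpha c$, with $\tau_\alpha>0$, that equals $\beta$ at $\alpha$ and exceeds $\beta$ at the other points of $A$. These functions form a family whose profile restricts to $\beta$, so $\Psi$ is defined on $\Omega$. Let $Z_\beta$ be its curve.

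Adjoining $\ell_\alpha-\varepsilon$ to this family, for small $\varepsilon>0$, lowers $\beta(\alpha)$ by $\varepsilon$ and leaves the other coordinates unchanged. Apply Lemma 3.2 with $v=Z_\beta$ and $v'(t)=y(t^{\tau_\alpha})$. It shows that the left partial derivative of $\Psi$ with respect to $\beta(\alpha)$ is $0$, $\frac12$, or $1$.

By Rademacher's theorem, $\Psi$ is differentiable at almost every $\beta\in\Omega$. At such a point its partial derivatives $m_\alpha\in\{0,\frac12,1\}$ satisfy, by (3.2),
$$\sum_\alpha m_\alpha=1,\qquad\Psi(\beta)=\sum_\alpha m_\alpha\beta(\alpha).$$
Hence $\Psi(\beta)=\frac12(\beta(\alpha)+\beta(\alpha'))$ for some $\alpha,\alpha'\in A$. There are finitely many pairs, and the restriction of every profile lies in the closure of $\Omega$. By continuity, the assertion holds for every family. The family consisting of $\ell(c)=c$ gives the last statement. □

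**THEOREM 3.4.** *We have $A\subset E$. If $\alpha\in A$ is not the midpoint of two distinct points of $A$, then $\nu_{y(t)}(t^\alpha y_\alpha)\to0$ as $t\downarrow0$.*

*Proof.* For small $\varepsilon>0$, the function $\chi_\varepsilon(c):=c-\varepsilon c^2$ is increasing and strictly concave on an open interval containing $A\cup E$. Take the family of its tangents at the points of $A\cup E$. Its profile agrees with $\chi_\varepsilon$ on that set.

Expand $p(Z)$ in the variables $\zeta_c$. By Lemma 3.1(i), every monomial that occurs, other than $\zeta_{a_1}\cdots\zeta_{a_d}$, has order in $t$ strictly greater than $\sum_i\chi_\varepsilon(a_i)$. By Lemma 3.1(ii), the monomial $\zeta_{a_1}\cdots\zeta_{a_d}$ must therefore occur. Hence $A\subset E$.

Let $\alpha$ appear $n$ times among the $a_i$, and let $\omega_i$ be the eigenvalues of $\zeta_\alpha y_\alpha$ with respect to $Z$. Replacing $\zeta_\alpha$ by $(1+s)\zeta_\alpha$ in the expansion gives, for some $\delta>0$,
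$$\prod_{i=1}^d(1+s\omega_i)=\frac{p(Z+s\zeta_\alpha y_\alpha)}{p(Z)}=(1+s)^n+O(t^\delta),$$
coefficientwise in $s$. Thus the $\omega_i$ are bounded and satisfy $\omega_i^{d-n}(\omega_i-1)^n=O(t^\delta)$. Any negative $\omega_i$ is therefore $O(t^{\delta/d})$, that is,

$$\nu_{Z(t)}(y_\alpha)=O\big(t^{-\chi_\varepsilon(\alpha)+\delta/d}\big). \tag{3.3}$$

If $y_\alpha\in K$, there is nothing more to prove. Otherwise let $\Psi$ be the function of the preceding proof, with $u=y_\alpha$. By (3.3) and Theorem 3.3,
$$\Psi(\chi_\varepsilon|_A)=\tfrac12\big(\chi_\varepsilon(\alpha')+\chi_\varepsilon(\alpha'')\big)<\chi_\varepsilon(\alpha)$$
for a pair $(\alpha',\alpha'')\ne(\alpha,\alpha)$ of points of $A$. Let $\varepsilon\downarrow0$ along a sequence for which the pair is fixed. By the continuity of $\Psi$, we get $\nu_{y(t)}(y_\alpha)\asymp t^{-c}$ with $c=\frac12(\alpha'+\alpha'')\le\alpha$. The hypothesis on $\alpha$ excludes equality. □

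## 4. Growth conditions of all orders

We return to assumption (A). The curve $y(t)=G(x(t))$ of Proposition 2.2 has $E=W\cup\{0\}$, with $y_0=G(\bar x)$ and $y_c=DG\,x_c$. By (2.4),

$$|y_c|_{y(t)}\asymp t^{-c}\qquad(c\in W). \tag{4.1}$$

Since $y_0=y(t)-\sum_{c\in W}t^cy_c$, we also have $|y_0|_{y(t)}=O(1)$. So the curve is admissible. Let $A$ be its set of eigenvalue exponents.

### 4.1. The possible orders

**PROPOSITION 4.1.** *Under* (A), *either $A=W=\{1\}$, or $A$ is mediated and*

$$A\setminus\{0\}\subset W\subset\tfrac12(A+A). \tag{4.2}$$

*Conversely, if $A$ is mediated with $|A|\le d$, every set $W\subset(0,1]$ satisfying* (4.2) *is the set of positive weights of a problem satisfying* (A) *with $K=\mathcal S^d_+$.*

*Proof.* The first inclusion in (4.2) follows from Theorem 3.4. The second follows from (4.1) and Theorem 3.3, applied to those of $\pm y_c$ that lie outside $K$. Since $1\in W$ and $A\subset[0,1]$, we get $1\in A$.

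Suppose that $\alpha\in A\cap(0,1)$ is not the midpoint of two distinct points of $A$, and fix $R>0$. By Theorem 3.4, the point $x(t)+Rt^\alpha x_\alpha$ is feasible for small $t$. By (2.2) it lies in $\Phi_t$. Hence $Rt^\alpha|x_\alpha|_t\le1$ for small $t$. As $R$ is arbitrary, this contradicts $w(x_\alpha)=\alpha$. Therefore $A$ is mediated if $0\in A$. If $0\notin A$, the least element of $A$ must be $1$, and $A=W=\{1\}$.

For the converse, take variables $\xi_c$, $c\in W$. Put $\xi_0:=1$, and $\xi_c:=0$ for $c\notin W\cup\{0\}$. Let $f(\xi):=\xi_1$, and define a matrix indexed by $A$ by
$$G(\xi)_{\alpha\alpha}:=\xi_\alpha,\qquad G(\xi)_{\alpha\alpha'}:=|A|^{-1}\xi_{(\alpha+\alpha')/2}\quad(\alpha\ne\alpha').$$
If $|A|<d$, add an identity block. When all the variables equal $1$, the matrix is strictly diagonally dominant, so the Slater condition holds.

Let $\xi$ be feasible with $\xi_1=0$. Suppose that $\alpha$ is the largest element of $A\cap(0,1)$ with $\xi_\alpha\ne0$. Write $\alpha=\frac12(\alpha'+\alpha'')$ with $\alpha',\alpha''\in A$ and $\alpha''>\alpha$. Row $\alpha''$ has a zero diagonal entry and a nonzero entry in column $\alpha'$, which is impossible. Hence all rows indexed by $A\setminus\{0\}$ vanish, and (4.2) gives $\xi=0$. Thus $S=\{0\}$.

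Finally, the substitution $\xi_c\mapsto t^c\xi_c$ multiplies $f$ by $t$ and acts on $G$ by congruence with $\operatorname{diag}(t^{\alpha/2})$. It maps $\Phi_1$ onto $\Phi_t$, so the set of weights is $W$. □

**THEOREM 4.2.** *Under* (A), *the least order $\varrho$ for which* (1.2) *holds exists and belongs to $\mathcal R_d$. If $G(x)$ has multiplicity $k$ for some $x\in S$, then*

$$\varrho\le2^{\min\{k,\,d-1\}}. \tag{4.3}$$

*Every element of $\mathcal R_d$ is the least order of a problem satisfying* (A) *with $K=\mathcal S^d_+$. The largest element of $\mathcal R_d$ is $2^{d-1}$.*

*Proof.* By Proposition 2.3, $\varrho=1/\gamma$ with $\gamma=\min W$. We may suppose that $\gamma<1$, so that $A$ is mediated. Let $\alpha_1<\dots<\alpha_j=1$ be its positive elements. By (4.2), $\gamma\le\alpha_1$ and $\gamma\in\frac12(A+A)$.

If $\gamma<\alpha_1$, then $\gamma=a/2$ for some $a\in A$. If $\gamma=\alpha_1$, then $\alpha_1$ is the midpoint of two distinct points of $A$, which must be $0$ and $a=2\alpha_1$. In both cases $\varrho=2/a$ with $0<a\le2\alpha_1$. Thus $\varrho\in\mathcal R_d$.

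For $i<j$, the point $\alpha_i$ is the midpoint of a nonnegative number and a number at least $\alpha_{i+1}$. So $\alpha_i\ge\alpha_{i+1}/2$, and $\gamma\ge\alpha_1/2\ge2^{-j}$. We have $j\le d-1$ because $0\in A$. Also $j$ is at most the number of positive $a_i$, which is the multiplicity of $G(\bar x)$. That multiplicity is the least one on $G(S)$, as in the proof of Proposition 2.3. This proves (4.3).

Given $A$ and $a$ as in (1.3), apply the converse part of Proposition 4.1 with $W=(A\setminus\{0\})\cup\{a/2\}$. The resulting order is $2/a$. Order $1$ is obtained by minimizing $\xi$ subject to $\xi I\in\mathcal S^d_+$. For $d\ge2$, the choice $A=\{0,2^{2-d},\dots,\frac12,1\}$ and $a=2^{2-d}$ gives order $2^{d-1}$. □

Thus, although a hyperbolic program need not have a semidefinite reformulation, its set of positive weights is always that of a semidefinite program with matrices of size $d$.

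### 4.2. The central path

Let $x^*(t)$ minimize $f(x)/t-\log p(G(x))$ subject to $G(x)\in\operatorname{int}K$. For semidefinite programs, Basu and Mohammad-Nezhad [1] proved that $x^*(s^q)$ is analytic at $s=0$ for an integer $q\le2^{O(m^2+d^2m+d^4)}$, where $m$ is the number of variables. See [15] for weighted paths and applications to superlinear convergence.

**COROLLARY 4.3.** *Under* (A), *there is a positive integer $q\le2^{d-1}$ such that $qW\subset\mathbb Z$ and $s\mapsto x^*(s^q)$ extends analytically to $s=0$.*

*Proof.* If $A=\{1\}$, take $q=1$. Otherwise choose one midpoint relation for each of the $n\le d-2$ points of $A\cap(0,1)$. These points solve a system with matrix $2I-B$ and integer right-hand side, where $B$ has entries in $\{0,1\}$.

The matrix $B/2$ is substochastic. From any point, repeated passage to the larger endpoint of the chosen relation reaches $1$. Hence $B/2$ has spectral radius less than one, and
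$$\det(I-B/2)=\exp\Big(-\sum_{i\ge1}\operatorname{tr}\big((B/2)^i\big)/i\Big)\in(0,1].$$
By Cramer's rule and (4.2), the integer $q:=2\det(2I-B)\le2^{d-1}$ satisfies $qW\subset\mathbb Z$. When $n=0$ this reads $q=2$.

The second derivative of $-\log p$ at $v\in\operatorname{int}K$ in direction $u$ is $\sum_i\lambda_i^v(u)^2\ge|u|_v^2$. With (2.4), this shows that the function defining $x^*(t)$ is strictly convex. It is coercive, because $f$ grows linearly at infinity on $\Phi$. Put $y^*:=G(x^*(t))$. Stationarity in the direction $x^*(t)-\bar x$ gives
$$f(x^*(t))/t=d-\sum_i\lambda_i^{y^*}(y_0)\le d.$$
Hence $z(t):=\Delta_t^{-1}(x^*(t)-\bar x)$ is bounded, and $y^*\preceq\kappa y(t)$. Being semialgebraic, $z(t)$ has a limit $z^*$.

With $t=s^q$, put $P_s(z):=t^{-\sum_ia_i}p(G(\bar x+\Delta_tz))$. This is a Laurent polynomial in $s$ with coefficients polynomial in $z$. By (2.4) it is bounded as $s\downarrow0$ for each $z$, so it is a polynomial in $(s,z)$. Comparison with $x(t)$ gives $p(y^*)\ge p(y(t))/3$, whence $P_0(z^*)>0$.

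By (2.2), $z(t)$ is a critical point of $Df\,z-\log P_s(z)$. The Hessian there is uniformly positive definite, by (2.4), Proposition 2.1, and $y^*\preceq\kappa y(t)$. The analytic implicit function theorem at $(0,z^*)$ completes the proof. □

## 5. Error bounds

We now drop assumption (A).

**THEOREM 5.1.** *Let $K$ be the cone of a hyperbolic polynomial of degree $d$. Let $V\subset Y$ be an affine subspace that contains a point of $K$ of multiplicity $k$, and put $\gamma_0:=2^{-\min\{k,\,d-1\}}$. For every bounded set $U\subset Y$ there is $\kappa$ such that*

$$\operatorname{dist}(y,V\cap K)\le\kappa\,[\operatorname{dist}(y,V)+\operatorname{dist}(y,K)]^{\gamma_0}\qquad\text{for all }y\in U. \tag{5.1}$$

*For every $d$, the resulting worst-case exponent $2^{1-d}$ cannot be improved.*

*Proof.* After projecting $y$ onto $V$, we may suppose that $y\in V$. Put $\delta:=\operatorname{dist}(y,K)$. Since $U$ is bounded, only small values of $\delta$ matter.

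Suppose first that $V$ is a linear subspace. By (H2), translation by an element of $N:=K\cap(-K)$ changes neither the eigenvalues nor $\delta$. Replacing $V$ by a complement of $V\cap N$ in $V$, we may assume that $V\cap N=\{0\}$. By homogeneity it suffices to consider $\|y\|=1$.

If $V\cap K=\{0\}$, then $\delta$ is bounded away from zero. If $V$ contains an interior point $v$ of $K$, then $y+\kappa\delta v\in V\cap K$. In both cases (5.1) holds.

In the remaining case, the linear function $\operatorname{tr}y:=\sum_i\lambda_i(y)$ is positive on $(V\cap K)\setminus\{0\}$. Consider the problem
$$\operatorname*{Min}_{y\in V,\ \operatorname{tr}y=1,\ \tau\in\mathbb R}\ \tau\quad\text{subject to}\quad y+\tau e\in K.$$
Its optimal value is $0$, and its solution set is $\{y\in V\cap K:\operatorname{tr}y=1\}\times\{0\}$, which is compact. So it satisfies (A). Some solution has multiplicity at most $k$: normalize the given point if it is nonzero, and note that $k=d$ otherwise.

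If $\|y\|=1$ and $\delta$ is small, compactness shows that $y$ is close to $V\cap K$, so $\operatorname{tr}y$ is bounded below by a positive constant. Then $(y/\operatorname{tr}y,\kappa\delta)$ is feasible. Proposition 2.3 and (4.3) give (5.1).

If $0\notin V$, write $V=\{y\in\operatorname{span}V:\ell(y)=1\}$ with $\ell$ linear. The linear case gives $z\in K\cap\operatorname{span}V$ with $\|y-z\|=O(\delta^{\gamma_0})$. Then $z/\ell(z)\in V\cap K$ satisfies the same estimate.

For sharpness when $d\ge2$, take the problem of order $2^{d-1}$ constructed in section 4, for which $G$ is injective, and let $V:=G(\{f=0\})$. The points $y(t)\in K$ are at distance $O(t)$ from $V$, whereas $\operatorname{dist}(y(t),V\cap K)\asymp t^{2^{1-d}}$. For $d=1$, take $K=\mathbb R_+$ and $V=\{0\}$. □

We say that (P) is *convex quadratic* if $f$ is convex and quadratic or affine, and $G(x)=G_1(x)-B(x,x)$, where $G_1$ is affine, $B$ is bilinear, and $B(x,x)\in K$ for all $x$. When $K=\mathcal S^d_+$, we do not assume that $B(x,x)$ is a sum of matrix squares, so the usual reduction by Schur complements is unavailable. The following version of the Siegel cone construction takes its place.

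**LEMMA 5.2.** *Let $B$ be bilinear with $B(x,x)\in K$ for all $x$. Then $P(y,x,\tau):=p(\tau y-B(x,x))$ is hyperbolic with respect to $(e,0,1)$. The point $(y,x,1)$ belongs to its cone if and only if $y-B(x,x)\in K$, and in that case the two points have the same multiplicity.*

*Proof.* Write $b:=B(x,x)$. We have
$$P(y+se,x,\tau+s)=(\tau+s)^d\,p\big(y+se-b/(\tau+s)\big).$$
For nonreal $s$, the imaginary part of the last argument is $(\operatorname{Im}s)(e+b/|\tau+s|^2)$. By (H1), the value is nonzero. This proves hyperbolicity.

For $\tau=1$ and $s>0$, the argument equals $y-b+s(e+b/(1+s))$. If $y-b\notin K$, its least eigenvalue vanishes for some $s>0$. If $y-b\in K$, then by (H2) each of its eigenvalues exceeds the corresponding eigenvalue of $y-b$ by an amount between $s$ and $\kappa s$. Both remaining assertions follow. □

Let (P) be convex quadratic, with $S\ne\emptyset$. Write
$$(G(x),f^*-f(x))=\hat G_1(x)-\hat B(x,x)$$
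with $\hat G_1$ affine. Apply Lemma 5.2 to $\hat B$ and to the cone $K\times\mathbb R_+$ of the polynomial $s\,p(y)$. We obtain a hyperbolicity cone $\hat K$ such that

$$(\hat G_1(x)+(0,\theta),\,x,\,1)\in\hat K\quad\Longleftrightarrow\quad x\in\Phi\ \text{ and }\ f(x)-f^*\le\theta. \tag{5.2}$$

**COROLLARY 5.3.** *Suppose that* (P) *is convex quadratic and has a solution $x_0$ for which $G(x_0)$ has multiplicity $k$. Then, on every bounded subset of $\Phi$, there is $\kappa>0$ such that*
$$f(x)\ge f^*+\kappa\operatorname{dist}(x,S)^{2^{k+1}}.$$

*Proof.* Apply Theorem 5.1 to $\hat K$ and $V:=\{(\hat G_1(x),x,1):x\in X\}$. By (5.2), $V\cap\hat K$ is the image of $S$, and the image of any $x\in\Phi$ is within distance $f(x)-f^*$ of $\hat K$. The image of $x_0$ has multiplicity $k+1$. □

The order is attained by minimizing $x_{k+1}^2$ subject to $x_{i+1}\ge x_i^2$, $1\le i\le k$. For finitely many scalar convex quadratic inequalities, bounds of this type are due to Wang and Pang [25].

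## 6. Second order conditions for nonisolated minima

We use the objects of [3]. The Lagrangian is $L(x,\mu):=f(x)+\langle\mu,G(x)\rangle$. The set of multipliers $\Lambda(x)$ consists of the normals $\mu$ to $K$ at $G(x)$ with $D_xL(x,\mu)=0$. The critical cone is
$$C(x):=\{h:DG(x)h\in T_K(G(x)),\ Df(x)h\le0\}.$$
The second order tangent set is
$$T_K^2(y,u):=\{z:\operatorname{dist}(y+su+\tfrac12s^2z,K)=o(s^2)\text{ as }s\downarrow0\},$$
and $\sigma(\cdot,T)$ denotes the support function of a set $T$.

Theorem 6.1 of [3] assumes *uniform approximation of critical cones*. This requires that, uniformly over $x\in S$, a unit direction which nearly satisfies the two conditions defining $C(x)$ be close to $C(x)$. The property can fail for very simple problems.

**EXAMPLE 6.1.** Minimize $x_4$ subject to
$$\begin{pmatrix}1+x_1&x_2&x_3\\x_2&1-x_1&0\\x_3&0&x_4\end{pmatrix}\in\mathcal S^3_+.$$
Here $S=\{x:x_1^2+x_2^2\le1,\ x_3=x_4=0\}$. Second order growth holds, because $x_3^2\le2x_4$ on $\Phi$. For small $\theta>0$, take $x\in S$ such that the kernel of $G(x)$ is spanned by $(\sin\theta,\cos\theta,0)$ and $(0,0,1)$. The compression of $DG\,h$ to this kernel has off-diagonal entry $h_3\sin\theta$ and last diagonal entry $h_4$. Every critical direction therefore has $h_3=0$. The direction $h=(0,0,1,0)$ is at distance $1$ from $C(x)$, although $Df\,h=0$ and $\operatorname{dist}(DG\,h,T_K(G(x)))=O(\theta)$.

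We shall see that no uniformity is needed for convex quadratic problems. We use the Helton–Vinnikov theorem [9]: for $v\in\operatorname{int}K$ and $y,u\in Y$, there are real symmetric $d\times d$ matrices $\mathsf Y,\mathsf U$ such that
$$p(s_0v+s_1y+s_2u)=p(v)\det(s_0I+s_1\mathsf Y+s_2\mathsf U)\quad\text{for all }s_0,s_1,s_2.$$

**LEMMA 6.1.** *For $y\in K$ there is a constant $\kappa_y$ with the following property. If $u\in T_K(y)$, $v\in\operatorname{int}K$, and $v\preceq e$, then $y+su+\kappa_ys^2|u|_v^2\,v\in K$ for all sufficiently small $s>0$.*

*Proof.* Let $\rho$ be the least positive eigenvalue of $y$, or $\rho=1$ if there is none. A determinantal representation for $v,y,e$ shows that the positive eigenvalues of $y$ with respect to $v$ are at least $\rho$.

Now represent $v,y,u$, choosing the basis so that $\mathsf Y=\operatorname{diag}(R,0)$, where the eigenvalues of $R$ are at least $\rho$. The operator norm of $\mathsf U$ is $|u|_v$. Since $y+su+o(s)v\in K$, the lower right block of $\mathsf U$ is positive semidefinite. For small $s$, the upper left block of $\mathsf Y+s\mathsf U$ has eigenvalues at least $\rho/2$. Taking the Schur complement proves the assertion with $\kappa_y=2/\rho$. □

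**THEOREM 6.2.** *Suppose that* (P) *is convex quadratic, that $G(x)\in\operatorname{int}K$ for some $x$, and that $S$ is nonempty and compact. Let $\bar x$ be any relative interior point of $S$. Then second order growth holds at $S$ if and only if*

$$\sup_{\mu\in\Lambda(\bar x)}\Big\{D^2_{xx}L(\bar x,\mu)(h,h)-\sigma\big(\mu,T^2_K(G(\bar x),DG(\bar x)h)\big)\Big\}>0\quad\text{for all }h\in C(\bar x)\setminus T_S(\bar x). \tag{6.1}$$

*Proof.* Note that $T_S(\bar x)$ is the linear span of $S-S$. Necessity follows the argument of [3, section 6]. If the second order tangent set is empty, the supremum is $+\infty$. Otherwise, by the duality in the proof of [3, Theorem 3.1], it equals the infimum of $Df(\bar x)z+D^2f(\bar x)(h,h)$ over the vectors $z$ such that

$$DG(\bar x)z+D^2G(\bar x)(h,h)\in T_K^2(G(\bar x),DG(\bar x)h). \tag{6.2}$$

By [3, Proposition 2.3], each such $z$ gives a feasible path $\bar x+sh+\frac12s^2z+o(s^2)$. Applying (1.2) with $\varrho=2$ along this path bounds the infimum below by $2\kappa\operatorname{dist}(h,T_S(\bar x))^2>0$.

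Conversely, suppose that second order growth fails. We claim that there is $h\notin T_S(\bar x)$ such that, for every $\varepsilon>0$, some feasible path satisfies

$$\tilde x(s)=\bar x+sh+\tfrac12s^2z+o(s^2),\qquad f(\tilde x(s))\le f^*+\varepsilon s^2. \tag{6.3}$$

Assume first that (A) holds, with $f^*=0$. By Proposition 2.3, $\gamma<\frac12$. Take $h:=x_\gamma$ from (2.3). Then $h\notin X_0=T_S(\bar x)$ and $Df\,h=0$. Moreover $y_\gamma=\lim t^{-\gamma}(y(t)-y_0)$ belongs to $T_K(y_0)$.

Apply Lemma 6.1 with $v$ a fixed small multiple of $y(t)$. By (4.1) we obtain numbers $\kappa_t=O(t^{-2\gamma})$ such that, for each small $t$,
$$y_0+sy_\gamma+\kappa_ts^2y(t)\in K\quad\text{for small }s>0.$$
Dividing by $1+\kappa_ts^2$ shows that the path
$$\tilde x(s):=\bar x+\frac{sh+\kappa_ts^2(x(t)-\bar x)}{1+\kappa_ts^2}$$
is feasible. It satisfies $f(\tilde x(s))\le t\kappa_ts^2$, and $t\kappa_t=O(t^{1-2\gamma})\to0$. This proves the claim under (A).

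In general, consider the minimization of $\theta$ subject to the left-hand side of (5.2). By Lemma 5.2 this problem satisfies (A), and its solution set is $S\times\{0\}$. It does not have second order growth, since $(x,f(x)-f^*)$ is feasible for it whenever $x\in\Phi$. The direction supplied by the preceding paragraphs has zero $\theta$-component. Projecting the corresponding paths onto $X$ gives (6.3).

It follows from (6.3) that $h\in C(\bar x)$, that $Df(\bar x)h=0$, and that $z$ satisfies (6.2). Bound the support function below by its value at the vector in (6.2). For every $\mu\in\Lambda(\bar x)$, the expression in braces in (6.1) is then at most
$$Df(\bar x)z+D^2f(\bar x)(h,h)\le2\varepsilon.$$
Since $h$ does not depend on $\varepsilon$, condition (6.1) fails. □
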